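# Merging subspace clusters from angle histograms: A resolution limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace clusters can be merged, without knowing their number, by comparing the distributions of within-cluster and between-cluster angles. We determine how much histograms of these angles reveal. Take $P$ clusters of $\omega\ge r^{1+\eta}$ uniform points on pairwise isoclinic $r$-dimensional subspaces, and drop a small fixed fraction of the angles at random. Sort the rest into $J$ balanced bins for each cluster and each pair of clusters. If $P^3=o(r)$ and $PJ\le c\,\omega r\log\omega$, the histograms are close in total variation to those of independent angles, although the clusters span their subspaces many times over. Both conditions have the optimal order. This gives the exact limiting error of the best merging test based on such histograms. Two subspaces whose principal angles all equal a small $\varphi$ require order $\varphi^{-2}$ points each. The guarantee of Menon, Gokularam and Kalyani, which asks for order $\varphi^{-8}$, can be improved to this order and no further.

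## I. Introduction

*Subspace clustering* groups points according to the low dimensional subspaces that contain them [2]. Menon, Gokularam and Kalyani [1] gave a parameter free agglomerative method for this task. It starts from many pure clusters and merges two of them when the angles between them are distributed like the angles inside one of them. The comparison uses an empirical Bhattacharyya distance.

Angles among random points have been studied from several directions. Their empirical law and extremes were found in [3]. The Gram matrix of $N$ Gaussian points in $\mathbb R^r$ is close in total variation to a Gaussian ensemble exactly when $N^3\ll r$ [4], [5], and [6] treats partially observed matrices. Those results keep track of the pair behind each entry. Even without these labels, exact distances determine a generic configuration [7].

Shuffling is also known to hide structure. It brings independent but differently distributed variables within bounded divergence of an i.i.d. sample [8]. Under a low-degree hypothesis and constant noise, it fools symmetric polynomials of nearly logarithmic degree [9]. None of these results gives the joint law of fine angle histograms when there are more points than dimensions.

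### A. Motivation

To avoid dependence, the analysis in [1] uses only $\lfloor\omega/2\rfloor$ of the order $\omega^2$ angles available for clusters of size $\omega$. Its authors regard their conditions as conservative and suggest trying other statistical distances. The dependence could even be useful. Angles among more than $r$ points of one subspace satisfy many exact equations, and a well chosen distance might notice when these fail. We ask how much can be gained in this way.

### B. Contributions

Under the model of Section III-A, we prove the following.

1. Angle histograms are close in total variation to independent multinomial vectors (Theorem 1). For $\omega\ge r^{1+\eta}$ and $P^3=o(r)$, this holds up to order $\omega r\log\omega/P$ bins when a fixed fraction of angles is dropped. With nothing dropped, it holds up to order $r/P$ bins if $P^3\log^2\omega=o(r)$.
2. The limits $\omega r\log\omega/P$ on the bins and $r^{1/3}$ on the clusters have the right order (Theorem 2).
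3. Within these limits we find the error of the best merging test, with no restriction on its running time (Theorem 3). The statistic of [1], computed from all angles, attains the optimal order (Corollary 1).

Exposing one point at a time and taking a second moment over two copies of it follows work on random geometric graphs [10]. Symmetric polynomial expansions of shuffled likelihoods appear in [8]. Hiding data among independent draws is an idea from shuffled privacy [11].

### C. Organization of the paper

Section II defines the histograms, and Section III compares them with independent ones. Section IV treats merging, and Section V discusses the scope of the results. The remaining proofs are in the appendices.

## II. Overview and Essential Definitions

There are $P$ initial clusters $I_1,\dots,I_P$, fixed in advance, each with $\omega\ge2$ points. Put $N=P\omega$, and let $\theta_{ij}$ be the angle between points $i$ and $j$.

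**Definition 1.** The *angle sets* are
$$W_k=\{\theta_{ij}:i,j\in I_k,\ i<j\},\qquad B_{kl}=\{\theta_{ij}:i\in I_k,\ j\in I_l\}\quad(k<l).$$
Each has between $\omega^2/4$ and $\omega^2$ elements.

**Definition 2.** For each angle set, fix a partition of $[0,\pi]$ into $J\ge2$ intervals, called bins. Drop every angle independently with probability $\epsilon\in[0,1/2]$, and write $p=1-\epsilon$. The *summary* lists the number of retained angles in every bin of every set.

Let $q_s$ be the probability that an angle of a given set lies in its bin $s$. Throughout, the bins are *balanced*, meaning that $q_s\ge1/(2J)$.

**Definition 3.** The *independent summary* is formed in the same way from mutually independent angles with the same marginal laws. The total variation distance between the two summaries is denoted by $\Delta$.

**Other Notations:** $c$ and $C$ are positive constants that may change between lines. They are absolute unless a subscript says otherwise. We write $(n)_j=n(n-1)\cdots(n-j+1)$, and $\Phi$ for the standard normal cdf. The squared Hellinger distance is $\mathsf H^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$, which is at most $\chi^2(\mu\|\nu)$. The complete homogeneous symmetric polynomial of degree $j$ is $h_j$. For a matrix, it is evaluated at the eigenvalues.

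## III. Theoretical Analysis

### A. The data model and its motivation

**Model 1.** Cluster $I_k$ lies in an $r$-dimensional subspace with orthonormal basis matrix $U_k$. Several clusters may share a subspace. The subspaces are pairwise isoclinic:
$$U_k^TU_l=\lambda_{kl}O_{kl},\qquad \lambda_{kl}\in(0,1],\quad O_{kl}\text{ orthogonal}.$$
Point $i\in I_k$ equals $U_kx_i$, where the $x_i$ are independent and uniform on $\mathbb S^{r-1}$.

Here $\cos\theta_{ij}=\lambda_{kl}x_i^TO_{kl}x_j$, so conditioning on one endpoint does not change the law of an angle. Hence angles indexed by the edges of a forest are independent.

**Remark 1.** For uniform points on fixed subspaces, the pairwise independence assumed in [1] forces the subspaces to be isoclinic. Indeed, for $i\in I_k$ and distinct $j,j'\in I_l$, the covariance of $\cos^2\theta_{ij}$ and $\cos^2\theta_{ij'}$ is $\operatorname{Var}(\|U_l^TU_kx_i\|^2/r)$.

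### B. When the histograms look independent

The main step concerns the angles at a single point, mixed with independent ones.

**Lemma 1.** Let $r\ge28$, $P\le\sqrt r$ and $0<\beta\le1$. Fix one point in Model 1. From each cluster $l$ take $d_l\ge0$ other points. Form the histogram of their angles with the fixed point, together with $n_l-d_l$ independent draws from the same bin law, where $d_l\le\beta n_l$.

Let $\chi^2$ be the divergence of the joint law of these histograms, given all other points, from the corresponding product of multinomials. There is an absolute $c_1>0$ such that
$$\mathbb E\chi^2\le C\beta^2P^2/r$$
under either of these conditions:

- (i) $PJ\le c_1r$;
- (ii) $\beta\le1/2$ and $\beta PJ\le c_1r\log J$.

*Proof.* **An exact formula.** Consider one histogram and omit the index $l$. It is equivalent to a uniformly shuffled sequence $y$ of $n$ bin symbols. Let $\phi_1,\dots,\phi_{J-1}$ be an orthonormal basis of the mean zero functions in $L^2(q)$, and set
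$$\kappa(s,s')=\frac{\mathbf 1\{s=s'\}}{q_s}-1=\sum_v\phi_v(s)\phi_v(s').$$
Given the $d$ genuine symbols $b=(b_1,\dots,b_d)$, the density of $y$ relative to $q^{\otimes n}$ is
$$L_b(y)=\sum_{S\subseteq[d]}\frac1{(n)_{|S|}}\sum_{\iota:S\hookrightarrow[n]}\ \prod_{j\in S}\kappa(b_j,y_{\iota(j)}).$$
Terms whose injections have different images are orthogonal. Therefore
$$\langle L_b,L_{b'}\rangle=\sum_{|S|=|S'|}\frac1{(n)_{|S|}}\sum_{\pi:S\to S'\text{ bijective}}\ \prod_{j\in S}\kappa(b_j,b'_{\pi(j)}).\tag{1}$$

Let $b,b'$ come from independent copies $x,x'$ of the fixed point, with the other points shared. Given $x,x'$, the pairs $(b_j,b_j')$ are i.i.d. with marginals $q$. Define the symmetric matrix
$$A_{vv'}=\mathbb E[\phi_v(b_j)\phi_{v'}(b'_j)\mid x,x'].$$

Now average (1) over the other points. Terms with $S\ne S'$ vanish. For $S=S'$, a cycle of $\pi$ of length $e$ contributes the factor $\operatorname{tr}A^e$. By the cycle index formula, the sum over $\pi$ is $|S|!\,h_{|S|}(A)$. Different histograms use different points, so
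$$1+\mathbb E\chi^2=\mathbb E_{x,x'}\prod_l\ \sum_{j=0}^{d_l}\frac{(d_l)_j}{(n_l)_j}\,h_j(A_l).\tag{2}$$

The terms of total degree one have mean zero, because $b_j$ and $b_j'$ are unconditionally independent. Let $\alpha$ list the absolute eigenvalues of all the $A_l$. The terms of total degree $j$ sum in absolute value to at most $\beta^jh_j(\alpha)$. Since $h_j(\alpha)\le h_1(\alpha)^2h_{j-2}(\alpha)$,
$$\mathbb E\chi^2\le\beta^2\,\mathbb E\big[h_1(\alpha)^2e^{\Xi}\big],\qquad \Xi=-\sum_i\log(1-\beta\alpha_i).\tag{3}$$

**The spectrum.** Put
$$t=x^Tx',\qquad u=-\log(1-t^2),\qquad a=|t|+r^{-1/2}.$$
For uniform $z$, the conditional expectation operator of the pair $(x^Tz,x'^Tz)$ is diagonal in the Gegenbauer polynomials. By the Funk–Hecke and Laplace formulas [13], its eigenvalues on mean zero functions are
$$G_j(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,w\big)^j,\qquad j\ge1,$$
where $w$ is a coordinate of a uniform point of $\mathbb S^{r-2}$. Each $A_l$ is a compression of this operator.

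The modulus $\varrho$ of $t+\mathrm i\sqrt{1-t^2}\,w$ satisfies $\varrho\le|t|+|w|$ and $1-\varrho^2=e^{-u}(1-w^2)$. Hence the trace norm and operator norm obey
$$\|A_l\|_1\le\mathbb E_w\frac{2\varrho}{1-\varrho^2}\le Cae^u,\qquad \|A_l\|\le\mathbb E_w\frac{1+\varrho^2}2\le1-\frac{e^{-u}}4.\tag{4}$$

Under (i), this gives $\Xi\le CPa$ for $u\le1$, and $\Xi\le3PJu$ for $u>1$.

Under (ii), convexity gives $\min(J,e^u-1)\le uJ/\log J$, so
$$\Xi\le2\beta P\min(J,Cae^u)\le C\beta P\,(a+uJ/\log J).$$

In both cases, $\Xi\le C(1+\sqrt r|t|)+ru/8$ when $c_1$ is small. The density of $t$ is at most $C\sqrt r\,e^{-(r-3)u/2}$, and $u\ge t^2$. Thus (3) and (4) yield
$$\mathbb E\chi^2\le C\beta^2P^2\sqrt r\int a^2e^{C\sqrt r|t|-rt^2/4}\,dt\le C\beta^2P^2/r.\qquad\blacksquare$$

The next three lemmas are proved in Appendix A. The first is a form of the Hellinger process bound of [12].

**Lemma 2.** Let $Y_1,\dots,Y_P$ take finitely many values, and let $Q_1,\dots,Q_P$ be fixed laws. Put
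$$\bar h=\sum_k\mathbb E\,\mathsf H^2\big(\operatorname{Law}(Y_k\mid Y_{<k}),Q_k\big).$$
Then $\operatorname{Law}(Y)$ is within $6\sqrt{\bar h}$ of $\bigotimes_kQ_k$ in total variation.

**Lemma 3.** For $0<\epsilon\le1/2$ and $\lambda>0$, there is a Markov kernel with the following property. For every integer $n\ge50\lambda/\epsilon$, it maps $n+\mathrm{Poisson}(\lambda)$ to within $e^{-\epsilon n/12}$ of $\mathrm{Binomial}(n,p)$ in total variation.

**Lemma 4.** In Model 1, let $n$ be the count in a bin before dropping, with mean $\mu\ge1$. For every integer $j\ge1$,
$$\mathbb P(n<\mu/2)\le C_j\min(\omega,\mu)^{-j}.$$

**Theorem 1.** There is an absolute $c>0$ such that the following hold in Model 1.

a) If $\epsilon=0$ and $PJ\le cr$, then
$$\Delta\le C\log(2\omega)\sqrt{P^3/r}.$$

b) Fix $\eta>0$. If $\omega\ge r^{1+\eta}$, $\omega^{-1/2}\le\epsilon\le1/2$ and $PJ\le c\,\epsilon\,\omega r\log\omega$, then
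$$\Delta\le C_\eta\log(1/\epsilon)\sqrt{P^3/r}.$$

*Proof.* We may assume that $r$ is large and $P^3\le r$.

**Padded histograms.** At first drop nothing, and add $m\ge0$ independent draws from its bin law to each histogram. Let $Y_k$ consist of the padded histograms of $W_k$ and of $B_{lk}$ for $l<k$. Let $Q_k$ be their law under independent angles.

Order the points cluster by cluster. Define $Y_k^{(i)}$ by keeping the angles whose later endpoint is among the first $i$ points of $I_k$, and replacing the others by independent draws. Then $Y_k^{(\omega)}=Y_k$, while $Y_k^{(0)}\sim Q_k$ is independent of the earlier clusters.

To compare $Y_k^{(i)}$ with $Y_k^{(i-1)}$, condition on all points that precede the $i$th point of $I_k$, and subtract the counts they determine. In each histogram, the $d\le\omega$ angles at the $i$th point are mixed with at least $d(\omega-i)+m$ independent draws. This is the setting of Lemma 1 with
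$$\beta_i=\frac1{\omega-i+1+m/\omega}.$$

Suppose that (i) or (ii) holds for every $\beta_i$. Apply the triangle inequality for $\mathsf H$ to the joint laws of the earlier clusters and $Y_k^{(i)}$. This gives
$$\mathbb E\,\mathsf H^2\big(\operatorname{Law}(Y_k\mid\text{earlier clusters}),Q_k\big)\le C\Big(\sum_i\beta_i\Big)^2\frac{P^2}{r}.$$
By convexity, the same bound holds when we condition on $Y_{<k}$ instead. Lemma 2 now bounds the total variation distance for the padded histograms by
$$C\Big(\sum_i\beta_i\Big)\sqrt{P^3/r}.\tag{5}$$
Taking $m=0$ and using (i) proves a).

For b), take $m=\lfloor\epsilon\omega^2/800\rfloor$. Then
$$\beta_i\le\frac{1600}{\epsilon\omega}\le\frac12,\qquad \sum_i\beta_i\le\log(1+\omega^2/m)\le C\log(1/\epsilon).$$
If $J\ge\sqrt\omega$, condition (ii) follows from the hypothesis. If $J<\sqrt\omega$, it follows from $\beta_iPJ\le1600\,r^{1/3}$. So (5) applies.

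**From padding to dropping.** A Poisson variable with mean $\epsilon\omega^2/400$ is at least $m$, except with probability $e^{-c\epsilon\omega^2}$. By adding further draws, we can therefore turn the padding into independent Poisson counts with means $\lambda_s=\epsilon\omega^2q_s/400$, up to that error for each set. Now apply the kernel of Lemma 3 in every bin.

Let $n_s$ be the counts before padding or dropping. If $n_s\ge\omega^2q_s/8$ for all bins, this procedure reproduces the dropping with error at most $e^{-\epsilon\omega^2/(192J)}$ per bin. The hypotheses give
$$\epsilon\omega^2/J\ge\omega^{\eta/(1+\eta)}/\log\omega,$$
and there are at most $\omega^4$ bins in all. By Lemma 4 with $j$ large, the condition on the $n_s$ fails with probability at most $C_\eta/\omega$. For independent angles, Chernoff's bound gives the same conclusion.

Thus one randomized map sends the two padded laws to within $C_\eta/\omega$ of the two summaries. Together with (5), this proves b). $\blacksquare$

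### C. Where independence fails

**Theorem 2.** There are absolute $c,C>0$ such that the following hold in Model 1.

a) If $\epsilon\le c$, $P\le\omega$, $J\le c\omega^2$ and $PJ\ge C\omega r\log\omega$, then $\Delta\ge1-C/J$.

b) If all clusters share one subspace, $r\to\infty$ and $P^3/r\to\infty$, then $\Delta\to1$.

The proof is in Appendix B.

**Remark 2.** Take a small fixed $\epsilon>0$, $\omega\ge r^{1+\eta}$ and $P^3=o(r)$. Dependence then becomes visible when the total number of bins reaches order $Nr\log\omega$. This is the number of bits needed to specify the points to polynomial accuracy.

## IV. Consequences for Merging

A merging rule must at least distinguish the following two instances of Model 1.

- $\mathcal H_0$: all clusters lie in one subspace.
- $\mathcal H_1$: the clusters are divided, in a specified way, among $L\ge2$ subspaces. All principal angles between distinct subspaces equal $\varphi$.

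Such subspaces exist for every $L$: take $v_a\otimes\mathbb R^r$, where the unit vectors $v_a$ have pairwise inner products $\cos\varphi$. Put $\delta=\sin^2\varphi$. Let $n_\times\ge\omega^2$ count the pairs of points that lie in different subspaces under $\mathcal H_1$. In every angle set, use the $J$ bins that are equiprobable under $\mathcal H_0$.

**Theorem 3.** Let $r,J\to\infty$ with $J\le\omega^2$. Suppose that the conditions of Theorem 1 a) or b) hold and that the corresponding bound tends to zero. If $\delta\sqrt{p\,n_\times}\to h\in[0,\infty)$, then
$$\inf_{\text{tests based on the summary}}\big[\mathbb P_{\mathcal H_0}(\text{error})+\mathbb P_{\mathcal H_1}(\text{error})\big]\longrightarrow2\,\Phi\!\Big(-\frac h{2\sqrt2}\Big).\tag{6}$$
The tests may use $r$, $\delta$ and the specified division.

*Proof.* We first check that the bins remain balanced under $\mathcal H_1$. Note that $\delta=O(1/\omega)$. For a pair in different subspaces, the density of the cosine at $t$, divided by its null density, is
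$$\frac1{\sqrt{1-\delta}}\Big(1-\frac{\delta}{1-\delta}\cdot\frac{t^2}{1-t^2}\Big)_+^{(r-3)/2}\ge1-\delta V,\qquad V=\frac{rt^2}{1-t^2}.$$
Under $\mathcal H_0$, the fourth moment of $V$ is bounded. So $V\le CJ^{1/4}$ outside a set of probability $1/(4J)$. Since $\delta J^{1/4}\to0$, every bin has probability at least $1/(2J)$ under $\mathcal H_1$. By Theorem 1, we may pass to the independent summary under both hypotheses.

For the lower bound, reveal the retained angles without binning. Only the $n_\times$ cross pairs matter. Under $\mathcal H_0$, the variable $g=\sqrt r\cos\theta$ has density proportional to $(1-g^2/r)^{(r-3)/2}$. Under $\mathcal H_1$, it is multiplied by $\sqrt{1-\delta}$. The score for the logarithm of the scale is
$$S(g)=\frac{(r-3)g^2}{r-g^2}-1,\qquad \mathbb ES=0,\qquad \mathbb ES^2\to2.$$

Both $S$ and $gS'$ have fourth moments bounded uniformly for large $r$. Hence the root density has a uniformly bounded second $L^2$ derivative in this parameter. The usual likelihood expansion under quadratic mean differentiability [14, proof of Theorem 7.2] therefore holds along our sequence. Under $\mathcal H_0$, the log likelihood ratio is
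$$-\frac\delta2\sum_{\text{retained cross pairs}}S(g)-\frac{h^2}4+o_{\mathbb P}(1),$$
and it converges in law to $\mathcal N(-h^2/4,h^2/2)$. By the Neyman–Pearson lemma, the optimal sum of errors tends to the right side of (6).

For attainment, replace $S$ by its conditional mean in each bin. The resulting sum is a function of the summary. The bins shrink on compact sets of $g$, so the replacement error tends to zero in $L^2$. The statistic thus changes by $o_{\mathbb P}(1)$ under $\mathcal H_0$, and also under $\mathcal H_1$ by contiguity. $\blacksquare$

Table I lists some values of the limit.

**Table I.** Smallest limiting sum of errors in Theorem 3.

| $h$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| Sum of errors | 0.72 | 0.48 | 0.16 | 0.005 |

We now compare this with [1]. Let $\hat\mu_w,\hat\sigma_w^2$ and $\hat\mu_b,\hat\sigma_b^2$ be the sample means and variances of all the exact angles in $W_1$ and $B_{12}$. The empirical Bhattacharyya distance of [1] can be written as
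$$d_{12}=\frac14\left[\frac{(\hat\mu_w-\hat\mu_b)^2}{\hat\sigma_w^2+\hat\sigma_b^2}+\log\cosh^2\frac Y2\right],\qquad Y=\log\frac{\hat\sigma_w^2}{\hat\sigma_b^2}.$$

**Corollary 1.** Let $P=2$, $r\to\infty$, $\omega\ge r^{1+\eta}$ and $\delta\omega\to h<\infty$, where $\delta=0$ is allowed. Then $\frac83\omega^2d_{12}$ converges in law to a chi-squared variable with two degrees of freedom and noncentrality $h^2/6$.

*Proof.* The variable $\zeta=\sqrt r(\pi/2-\theta)$ is symmetric and converges to $\mathcal N(0,1)$ with all moments. For a null cosine $t$, the derivative of $r\,\mathbb E\arcsin^2(\lambda t)$ in $\lambda$ tends to $2$ as $\lambda\to1$ and $r\to\infty$. So the variance of $\zeta$ in $B_{12}$ is $1-\delta(1+o(1))$ times its variance in $W_1$.

Let $J\to\infty$ and $\epsilon\to0$ slowly, with equiprobable bins in each set. Consider the centred sums of $\zeta$ and $\zeta^2$, divided by $\omega$. By pairwise independence, binning and dropping change them by $o_{\mathbb P}(1)$. Theorem 1 b) shows that they have the same Gaussian limits as for independent angles.

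Put $X=\sqrt r(\hat\mu_w-\hat\mu_b)$. Then $\omega X$ and $\omega Y$ converge to independent $\mathcal N(0,3)$ and $\mathcal N(h,6)$ variables. Finally, $d_{12}=X^2/8+Y^2/16+o_{\mathbb P}(\omega^{-2})$. $\blacksquare$

**Remark 3.** For this pair of subspaces, the parameters of [1, Theorem 2] are $M_{ab}=0$ and $R_{ab}-2\sim\delta^2$, which give $\log\psi_{ab}\sim\delta^2/8$. That theorem then asks for about $2048\,\delta^{-4}$ points per cluster. Corollary 1 shows that a large constant times $\delta^{-1}$ suffices in its regime, with a threshold of order $\omega^{-2}$ that involves neither $r$ nor $\delta$. By Theorem 3, every distance computed from the summaries covered there is asymptotically useless when $\omega=o(\delta^{-1})$.

## V. Scope of the Results

The lower bound concerns the summary. From the points themselves, a rank computation separates $\mathcal H_0$ from $\mathcal H_1$ for every $\varphi>0$ once $\omega\ge r$. The bound also covers very fine bins. For $P=2$ and fixed $\epsilon>0$, the central bins may be narrower, by a factor of order $r\log\omega$, than the typical change in an angle between the hypotheses.

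The initial clusters are pure and are not selected from the data. We do not claim that histograms beyond the threshold of Theorem 2 improve the merging test. When nothing is dropped, we have not determined $\Delta$ for $PJ$ between order $r$ and order $\omega r\log\omega$.

## VI. Conclusions

For large uniform clusters on isoclinic subspaces, with a small fixed fraction of angles dropped, we located the histogram resolution at which dependence among angles becomes visible. Below it, and for $P^3=o(r)$, merging is asymptotically a test of scale for independent samples. Using all angles reduces the requirement of [1] from order $\varphi^{-8}$ to order $\varphi^{-2}$ points. Another distance on these histograms can improve only the constant.

## Appendix A: Proofs of the lemmas in Section III-B

*Proof of Lemma 2.* Let $\mu$ be the law of $Y$, and put
$$Z_k=\prod_{l\le k}\sqrt{Q_l(Y_l)/\mu(Y_l\mid Y_{<l})}.$$
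Let $\tau$ be the first $k$ with $Z_k>2$, or $P$ if there is none. Let $Q'$ follow $Q=\bigotimes_kQ_k$ up to time $\tau$ and the conditional laws of $\mu$ afterwards. Telescoping gives
$$\mathsf H^2(\mu,Q')=1-\mathbb EZ_\tau=\mathbb E\sum_{k\le\tau}Z_{k-1}\,\mathsf H^2\big(\mu(\cdot\mid Y_{<k}),Q_k\big)\le2\bar h.$$
So $\mu$ and $Q'$ are within $2\sqrt{\bar h}$ in total variation.

On the event $\{Z_\tau>2\}$, we have $Q'\le4(\sqrt{Q'}-\sqrt\mu)^2$ pointwise. Its $Q'$-probability is therefore at most $16\bar h$. Outside this event, $Q'$ and $Q$ agree. The required distance is at most $\min(1,2\sqrt{\bar h}+16\bar h)\le6\sqrt{\bar h}$. $\blacksquare$

*Proof of Lemma 3.* For an integer $z\ge50\lambda/\epsilon$, define a signed measure $R_z=(a_j)_{j\ge0}$ of total mass one by
$$F(y)=\sum_ja_jy^j=(\epsilon+py)^ze^{-p\lambda(y-1)}.$$
Averaging over $z=n+\mathrm{Poisson}(\lambda)$ gives exactly $(\epsilon+py)^n$. It suffices to bound the negative mass of $R_z$ by $e^{-\epsilon z/12}$, since the normalized positive part then serves as the kernel.

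Differentiating $F$ gives
$$\epsilon(j+1)a_{j+1}=p(z-j-\lambda\epsilon)\,a_j-p^2\lambda\,a_{j-1},\qquad a_{-1}=0,\quad a_0>0.$$
Suppose that $a_j>0$, $a_j\ge pa_{j-1}/4$ and $j+1\le z(1-\epsilon/2)$. The right side is then at least
$$p(\epsilon z/2-5\lambda)a_j\ge p\epsilon za_j/4,$$
so $a_{j+1}\ge pa_j/4$. By induction, $a_j>0$ for $j\le z(1-\epsilon/2)$.

For the remaining coefficients, use $\sum_j|a_j|2^j\le(2-\epsilon)^ze^{3\lambda}$. This gives
$$\sum_{j>z(1-\epsilon/2)}|a_j|\le(1-\epsilon/2)^z\,2^{\epsilon z/2}\,e^{3\epsilon z/50}\le e^{-\epsilon z/12}.\qquad\blacksquare$$

*Proof of Lemma 4.* The bin has probability $q\le4\mu/\omega^2$. Expand $\mathbb E(n-\mu)^{2j}$ into products of centred indicators, indexed by multigraphs with $2j$ edges. A vertex of degree one makes a term vanish, and expectations factor over components.

Consider a remaining component with $v\ge2$ vertices and $e\ge v$ edges. Keeping only a spanning tree bounds its absolute expectation by $(2q)^{v-1}$. Summing over its vertex labels gives at most
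$$C_j\,\omega^vq^{v-1}\le C_j\,\omega^{2-v}\mu^{v-1}\le C_j\,\mu^e\min(\omega,\mu)^{-(e-1)}.$$
Since $e-1\ge e/2$, we obtain $\mathbb E(n-\mu)^{2j}\le C_j\mu^{2j}\min(\omega,\mu)^{-j}$. Markov's inequality finishes the proof. $\blacksquare$

## Appendix B: Proof of Theorem 2

*Part a).* There are $T=JP(P+1)/2$ bins in all. For bin $s$, let $n_s$ be the count before dropping, $\mu_s$ its mean, and $H_s$ the observed count.

Almost surely, $(n_s)$ is determined by the signs of $\binom N2(J-1)$ quadratic polynomials in the $Nr$ coordinates of the $x_i$. Warren's theorem [15] states that $M\ge v$ quadratics in $v$ variables have at most $(8eM/v)^v$ strict sign patterns. Hence $(n_s)$ lies in a deterministic list $\mathcal L$ with
$$|\mathcal L|\le(4eNJ)^{Nr}\le e^{T/2},$$
provided that $C$ is large. Put $\gamma=1/200$, and consider the event
$$\mathcal E=\Big\{\min_{n'\in\mathcal L}\ \sum_s\frac{|H_s-pn'_s|}{\sqrt{\mu_s}}\le\gamma T\Big\}.$$

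In Model 1, take $n'=n$ and condition on the points. Balance gives $\sum_sn_s/\mu_s\le2T$. The sum then has mean at most $\sqrt{2\epsilon}\,T$ and variance at most $2\epsilon T$. For $\epsilon\le\gamma^2/8$, Chebyshev's inequality gives $\mathbb P(\mathcal E)\ge1-C/T$.

For independent angles, replace the counts by independent $\mathrm{Poisson}(p\mu_s)$ variables. Recovering the original law means conditioning on the total in each set, including the dropped angles. This costs a factor of at most $(e\omega)^{T/J}\le e^{T/2}$.

The Poisson masses are at most $\sqrt{2/\mu_s}$, and $\mu_s\ge\omega^2/(8J)\ge\gamma^{-2}$ when $c$ is small. So for every real $y$,
$$\mathbb E\exp\Big(-\frac{|H_s-y|}{\gamma\sqrt{\mu_s}}\Big)\le\sqrt{2/\mu_s}\,\big(2+2\gamma\sqrt{\mu_s}\big)\le e^{-3}.$$
By Markov's inequality, a fixed $n'$ satisfies the inequality in $\mathcal E$ with probability at most $e^{-2T}$. A union bound gives $\mathbb P(\mathcal E)\le e^{-T}$ for the independent summary. This proves a).

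*Part b).* We apply the signed triangle statistic of [4] to whole clusters. No bin has probability above $3/4$. So each $B_{kl}$ has a bin boundary $\theta^*$ with $\mathbb P(\theta<\theta^*)\in[1/8,7/8]$. Let $f_{kl}$ be the centred indicator of $\{\theta<\theta^*\}$, and define
$$Z_{kl}=\frac1\omega\sum_{\text{retained }\theta\in B_{kl}}f_{kl}(\theta),\qquad D=\sum_{k<l<m}Z_{kl}Z_{lm}Z_{km}.$$
For independent angles, $\mathbb ED=0$ and $\operatorname{Var}D\le P^3$.

In Model 1, regard $f_{kl}$ as a kernel on the sphere. Its Hilbert–Schmidt norm is at most one, and it is diagonal in spherical harmonics. Its eigenvalue on constants is zero. On the $r$ linear harmonics, the eigenvalue is $\mathbb E[f_{kl}\cos\theta]\in[c/\sqrt r,1/\sqrt r]$. Every higher harmonic space has dimension at least $r^2/2$, so its eigenvalue is $O(1/r)$. A triangle of these kernels thus has mean at least $c/\sqrt r$, and $\mathbb ED\ge cP^3/\sqrt r$.

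Next expand the product of two summands of $D$. A term vanishes if some point occurs only once. This leaves $O(\omega^6)$ terms, each with weight $\omega^{-6}$. The covariance depends on how many clusters the two summands share.

- **Three clusters.** It is $O(1)$.
- **Two clusters.** Integrating the two unshared points leaves two kernels of Hilbert–Schmidt norm at most $r^{-1/2}$. The covariance is $O(1/r)$.
- **One cluster.** Terms consisting of two triangles sum to the product of the means. The others are six-cycles, each with mean $O(r^{-2})$.
- **No cluster.** The summands are independent.

Hence
$$\operatorname{Var}D\le C\big(P^3+P^4/r+P^5/r^2\big)=o\big((\mathbb ED)^2\big).$$
Chebyshev's inequality now gives $\Delta\to1$. $\blacksquare$
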